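# THE WORST CROWD FOR LINEAR ORDER-STATISTIC ESTIMATION IN UNIFORM NOISE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose $n$ anonymous crowdworkers measure a parameter through independent centered uniform noise, each with one of $K$ fixed, known widths. When the number of workers of each quality is known, the mean-squared error (MSE) of the best linear unbiased estimator based on order statistics (BLUE-OS) has been seen numerically to peak at a mixed crowd. We find the position and height of this peak as $n\to\infty$, with exact constants. For two quality levels, the worst crowd has on the order of $n^{4/5}(\log n)^{-1/5}$ amateurs and MSE of order $n^{-8/5}(\log n)^{2/5}$, although either pure crowd gives order $n^{-2}$. For $K$ levels, the exponent $8/5$ becomes $\frac{3}{2(1-4^{-K})}$. These results rest on an asymptotic formula for the MSE of every crowd whose noisiest class outgrows all powers of $\log n$. If the numbers of workers of each quality are unknown, no fixed weighting of order statistics beats order $n^{-1}$ in the worst case, whereas a nonlinear rule attains $O(n^{-2})$.

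***Index Terms***— crowdsourcing, distributed estimation, order statistics, non-regular estimation

## 1. INTRODUCTION

Weighting measurements by rank goes back at least to Daniell in 1920 [1], and Lloyd later showed how to find the best weights by least squares [2]. Such estimators suit a crowdsourcing platform, since they do not need to know who supplied which measurement. Song, Phua, and Varshney [3] used them for a *joint population* of experts and amateurs whose errors are uniform with different widths. Their computations showed that the BLUE-OS error peaks at a mixed crowd, so that replacing experts by amateurs can help. They also observed that the fraction of amateurs at the peak falls as the crowd grows.

This paper asks where the peak ends up and how high it is. On the separated platforms of [3], mixing changes the MSE by only a bounded factor. In the joint population, we find that it changes the rate of convergence. For the widths 2 and 1 used in [3], the worst number of amateurs and the resulting error are

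$$m^*\sim 1.027\ldots\,\frac{n^{4/5}}{(\log n)^{1/5}},\qquad \mathsf{mse}\sim 0.379\ldots\,\frac{(\log n)^{2/5}}{n^{8/5}}.$$

The worst crowd is therefore worse than a crowd with no experts at all by a factor of order $(n\log n)^{2/5}$.

The intuition is as follows. The outermost reports of $m$ amateurs locate the parameter with variance about $m^{-2}$. The experts create a much larger jump in the density of reports, but the *rank* of that jump fluctuates by about $\sqrt m$. Two order statistics that bracket the jump, weighted with opposite signs, cancel this fluctuation. What remains is the noise of the roughly $\sqrt{m\log n}$ spacings between them, which gives variance $\sqrt{m\log n}/n^2$. The two variances cross at the peak. Most of the work is to show that no other weights do better, even in the constant.

We also treat any fixed number of quality levels, and platforms that do not know the composition of the crowd.

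Earlier theory gives asymptotically efficient linear functions of order statistics for regular i.i.d. models [4]. For multiple-outlier models, permanent formulas allow linear estimators to be evaluated at a given sample size [3, 5]. Nonlinear estimators locate a fixed density with jumps to MSE of order $n^{-2}$ [6]. Adaptive nonlinear procedures are nearly optimal for centered mixtures of symmetric log-concave laws [7], and data-driven mid-summaries are instance-optimal for symmetric log-concave laws [8]. We know of no earlier determination of the BLUE-OS rate at the peak. Our limiting exponent $3/2$, as $K$ grows, corresponds to the square of the $n^{-3/4}$ remainder of Bahadur and Kiefer [9, 10], which also arises from spacings in a window of about $\sqrt n$ ranks.

## 2. KNOWN NUMBERS OF VARIABLE-QUALITY WORKERS

Fix $K\ge2$ and widths $\alpha_1>\dots>\alpha_K>0$. A crowd with composition $\vec n=(n_1,\dots,n_K)$ has $n=\sum_j n_j$ workers. Their reports $X_i$ are independent, and $n_j$ of them are uniform on $[\theta-\alpha_j/2,\theta+\alpha_j/2]$. The platform knows $\vec n$ and sees the ordered reports $Y_1\le\dots\le Y_n$. It uses

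$$T=\sum_k w_kY_k,\qquad \sum_k w_k=1.$$

Reversing the weights preserves the variance. Averaging the weights with their reversal therefore gives an unbiased estimator with no larger variance. So the BLUE-OS error $\mathsf{mse}(\vec n)$ is the minimum of $\operatorname{Var}T$ over all weights summing to one.

Put $d_j=n_j/\alpha_j$ and $\lambda_j=d_1+\dots+d_j$, with $\lambda_0=0$. Set $L_1=1$, and for $j\ge2$ define

$$\sigma_j^2=\frac14\sum_{i<j}n_i\Big(1-\frac{\alpha_j^2}{\alpha_i^2}\Big),\qquad L_j=\sigma_j(t_j^-+t_j^+),$$

$$t_j^-=\sqrt{2\log\sigma_j},\qquad t_j^+=\sqrt{2\log\big(\sigma_j\lambda_j^2/\lambda_{j-1}^2\big)}.$$

**Theorem 1** *Along any sequence of crowds with $n\to\infty$ and $\log n_1/\log\log n\to\infty$,*

$$\frac1{\mathsf{mse}(\vec n)}\sim\Pi:=2\sum_{j=1}^K\frac{d_j^2}{L_j}.$$

*This performance is attained asymptotically with at most $4K-2$ order statistics.*

The proof occupies the rest of this section. We take $\theta=0$ and fix $\varepsilon\in(0,1/8)$. Logarithms are natural. Constants $c,C>0$, and those implied by $O(\cdot)$, depend only on the widths and $\varepsilon$.

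### 2.1. Conditioning on Cell Counts

Call the points $\pm\alpha_j/2$ the *edges* of level $j$. Those of level 1 are *extreme*, and the others are *interior*. Consecutive edges bound *cells*. In a cell $I$, the expected number of reports per unit length is a constant $\Lambda_I$.

An edge $e$ of level $j$ has intensity $a_e=\lambda_{j-1}$ on its outer side and $b_e=\lambda_j$ on its inner side. Write $d_e=b_e-a_e$, $\sigma_e$, $t_e^\pm$, and $L_e$ for the quantities of its level, so that $\Pi=\sum_e d_e^2/L_e$.

Let $G_e$ be the number of reports below $e$, with mean $\mu_e$, and let $G=(G_e)$. At an interior edge, $\operatorname{Var}G_e=\sigma_e^2\asymp a_e$. The cell $I=(e,e')$ contains $N_I=G_{e'}-G_e$ reports. Associate with it the block of ranks $R_I(G)=\{G_e,\dots,G_{e'}\}$.

Put $u_k=w_1+\dots+w_k$, so $u_0=0$ and $u_n=1$. Let $\bar u_I(G)$ be the average of $u_k$ over $R_I(G)$.

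**Lemma 1** *For every crowd, $\mathbb E[T\mid G]=\alpha_1/2-M(G)$ and $\operatorname{Var}(T\mid G)=Q(G)$, where*

$$M(G)=\sum_I|I|\,\bar u_I(G),\qquad Q(G)=\sum_I\frac{|I|^2}{(N_I+1)(N_I+2)}\sum_{k\in R_I(G)}\big(u_k-\bar u_I(G)\big)^2.$$

To see this, write

$$T=\frac{\alpha_1}2-\int_{-\alpha_1/2}^{\alpha_1/2}u_{\#\{i:Y_i\le x\}}\,dx.$$

Given the cell of each worker, the reports are independent and uniform in their cells. Hence, given $G$, the cells are independent, and the $N_I+1$ spacings of $I$ form $|I|$ times a uniform point of the simplex. The integrand takes the values $u_k$, $k\in R_I(G)$, on these spacings. The Dirichlet mean and covariance give the formulas. ∎

Under the hypothesis of Theorem 1, every $\Lambda_I$ and every $\sigma_e$ outgrows all powers of $\log n$. By Bernstein's inequality, for a large constant $C_0$ the event

$$\mathcal G=\big\{|G_e-\mu_e|\le C_0\sqrt{a_e\log n}\ \text{ for all interior }e\big\}\tag{1}$$

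has probability $1-O(n^{-10})$. Since $t_e^-\le t_e^+=O(\sqrt{\log n})$, we may take $C_0$ so large that these ranges contain $\mu_e\pm2\sigma_et_e^+$.

Both endpoints of a cell $I$ satisfy $a_e\le\Lambda_I$. So for large $n$ the ranges in (1) are disjoint and avoid $0$ and $n$, and on $\mathcal G$,

$$N_I+1=|I|\Lambda_I\big(1+O(\eta_I)\big),\qquad \eta_I=\sqrt{\log n/\Lambda_I}.\tag{2}$$

### 2.2. Achievability

For an interior edge $e<0$, dropping subscripts, set

$$k^-=\lfloor\mu-(1+\varepsilon)\sigma t^-\rfloor,\qquad k^+=\lceil\mu+(1+\varepsilon)\sigma t^+\rceil,\qquad \ell=k^+-k^-+1,$$

$$U_e=b(Y_{k^+}-e)-a(Y_{k^-}-e)-\ell.$$

Up to an additive constant, $U_e$ is a linear statistic of total weight $d$.

**Lemma 2** *If $\log a_e/\log\log n\to\infty$, then $\mathbb EU_e^2\sim\ell\sim(1+\varepsilon)L_e$. No condition on $n_1$ is needed.*

For the proof, apply Bernstein's inequality to $G_e$ and to the counts of the two adjacent cells. With probability $1-O(n^{-10})$, the bound in (1) holds at $e$ and (2) holds in these two cells. Since $|U_e|=O(n)$, we may ignore the complement. Each of $Y_{k^\pm}$ then lies in one of the two cells.

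Given $G$, consider $\Lambda_I$ times a sum of $s=O(\sqrt{a\log n})$ spacings of an adjacent cell $I$. It has mean $s+O(\log n)$ and variance $(1+o(1))s$. There are three cases.

1. If $k^-\le G_e<k^+$, then $U_e+\ell$ is a sum of two independent such variables, with $s=k^+-G_e$ and $s=G_e-k^-+1$. Thus $U_e$ has conditional mean $O(\log n)=o(\sqrt\ell)$ and conditional variance $(1+o(1))\ell$.
2. If $G_e<k^-$, both order statistics are in the inner cell. The conditional second moment of $U_e$ is $O(\sigma^2\log n)$.
3. If $G_e\ge k^+$, both are in the outer cell. The conditional second moment is $O((b/a)^2\sigma^2\log n)$.

Since $t^\pm=o(\sigma)$, Bernstein's inequality bounds the probabilities of cases 2 and 3 by $\sigma^{-1-\varepsilon}$ and $(\sigma b^2/a^2)^{-1-\varepsilon}$ for large $n$. Together they contribute $O(\sigma^{1-\varepsilon}\log n)=o(\ell)$. ∎

Now assume the hypothesis of Theorem 1. At the left extreme edge put $U_e=d_1(Y_1-e)-1$ and $\ell_e=1$. On $\mathcal G$ this has conditional mean $o(1)$ and conditional variance $1+o(1)$. At the right edges use the mirror images $U_{-e}(X)=-U_e(-X)$, with $\ell_{-e}=\ell_e$.

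We claim that $\mathbb EU_eU_{e'}=o(\sqrt{\ell_e\ell_{e'}})$ for $e\ne e'$. Consider the event that $\mathcal G$ holds and every interior edge is in case 1. Its probability tends to one, and by the bounds above its complement contributes $o(\ell_e)$ to each $\mathbb EU_e^2$. On this event the conditional means are $o(\sqrt{\ell_e})$, and different edges use disjoint spacings. Two distinct spacings of $I$, each multiplied by $\Lambda_I$, have covariance $O(1/\Lambda_I)$. So the conditional covariance vanishes unless $e$ and $e'$ bound a common cell $I$, and then it is $O(\ell_e\ell_{e'}/\Lambda_I)=o(\sqrt{\ell_e\ell_{e'}})$. This proves the claim.

The statistic $\sum_e(d_e/\ell_e)U_e$ therefore has total weight $P=\sum_e d_e^2/\ell_e$ and variance at most $(1+o(1))P$. Dropping its constant term and dividing by $P$ gives symmetric weights on at most $4K-2$ order statistics, and

$$\mathsf{mse}(\vec n)\le\frac{1+\varepsilon+o(1)}{\Pi}.\tag{3}$$

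### 2.3. Converse

We first show that count fluctuations at different edges cannot cancel one another. The argument, an orthogonal expansion followed by the Schur product theorem, adapts the method of Guo and Zhang [11].

**Lemma 3** *There is $\gamma>0$, depending only on the widths, such that for any functions $h_e$ indexed by the interior edges,*

$$\operatorname{Var}\sum_e h_e(G_e)\ge\gamma\sum_e\operatorname{Var}h_e(G_e).$$

For each edge $e$ strictly inside the support of $X_i$, let $\chi_{ie}$ be the standardized indicator of $\{X_i<e\}$. For fixed $i$ these variables are linearly independent, and their correlation matrix $\Gamma_i$ depends only on the worker's level. Hence $\Gamma_i\succeq\gamma\,\mathrm{Id}$ for a common $\gamma>0$.

Expand $h_e(G_e)=\sum_S\hat h_e(S)\prod_{i\in S}\chi_{ie}$ over the sets $S$ of workers for which the product is defined. Products with different $S$ are orthogonal, even at different edges. For fixed nonempty $S$, the Gram matrix of the products is the entrywise product of principal submatrices of the $\Gamma_i$, $i\in S$. Write one factor as $\gamma\,\mathrm{Id}$ plus a positive semidefinite matrix. The other factors have unit diagonal, so the Schur product theorem shows that the Gram matrix is at least $\gamma\,\mathrm{Id}$. Summing over $S$ proves the lemma. ∎

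Now take arbitrary weights summing to one, and let

$$V=\operatorname{Var}T=\mathbb EQ(G)+\operatorname{Var}M(G)>0.$$

All estimates below are uniform in the weights.

*Step 1: a reference configuration.* By Markov's inequality, $Q(G)\le(1+\varepsilon)V$ with probability at least $\varepsilon/(1+\varepsilon)$. By Chebyshev's inequality, $|G_e-\mu_e|<\varepsilon\sigma_et_e^-$ at all interior edges with probability tending to one. Fix a value $g$ of $G$ with both properties, and put

$$c_I=\bar u_I(g),\qquad y_{I,k}=\frac{u_k-c_I}{\Lambda_I}\quad(0\le k\le n).$$

Since $g$ satisfies (2), Lemma 1 gives, for large $n$,

$$\sum_I\sum_{k\in R_I(g)}y_{I,k}^2\le(1+2\varepsilon)V.\tag{4}$$

Adjacent blocks share a rank and $u_0=0$. So (4) also implies $\max_k|u_k|=O(n\sqrt V)$.

*Step 2: the conditional mean is nearly additive.* For an interior edge $e$ with cell $I$ on its left and $I'$ on its right, define

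$$h_e(g_e)=0,\qquad h_e(k)-h_e(k-1)=y_{I,k}-y_{I',k-1}.$$

Let $Z_I=\sum_{k\in R_I(G)}y_{I,k}$, which vanishes when $G=g$. Then

$$\sum_e h_e(G_e)=\sum_I Z_I,\qquad M(G)-M(g)=\sum_I\frac{|I|\Lambda_I}{N_I+1}Z_I.\tag{5}$$

We compare these two sums. On $\mathcal G$, the intersection $R_I(G)\cap R_I(g)$ contains at least half of $R_I(G)$. Sum the inequality

$$(\bar u_I(G)-c_I)^2\le2(u_k-\bar u_I(G))^2+2(u_k-c_I)^2$$

over this intersection. This gives $(N_I+1)(\bar u_I(G)-c_I)^2\le C\Lambda_I^2(Q(G)+V)$, and hence

$$\sum_{k\in R_I(G)\cup R_I(g)}y_{I,k}^2\le C(Q(G)+V).$$

Now $Z_I$ is a signed sum of the $y_{I,k}$ over the symmetric difference of the two blocks, which has $O(\sqrt{\Lambda_I\log n})$ elements. By Cauchy–Schwarz,

$$\mathbb E[\eta_I^2Z_I^2;\mathcal G]\le C(\log n)^{3/2}\Lambda_I^{-1/2}V=o(V).$$

Off $\mathcal G$, both sums in (5) are $O(n^2\sqrt V)$, which contributes $O(n^{-6}V)$ in mean square. By (2), the two sums therefore differ by $o(\sqrt V)$ in $L^2$. Since $\operatorname{Var}M(G)\le V$, Lemma 3 gives

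$$\operatorname{Var}h_e(G_e)\le CV.\tag{6}$$

*Step 3: the cost of crossing an edge.* Consider an interior edge $e<0$; positive edges are symmetric. Drop its subscript, and write $y_k=y_{I,k}$, $y'_k=y_{I',k}$, and $\delta=c_{I'}-c_I$.

Let $t$ be either of $t^\pm$, so that $t\to\infty$ and $t=o(\sigma)$. Since $G_e$ is a sum of independent indicators,

$$\log\mathbb E\exp\big(zt(G_e-\mu)/\sigma\big)=(z^2/2+o(1))t^2$$

for each real $z$. The Gärtner–Ellis theorem [12, Thm. 2.3.6] then gives, for fixed $0<s<s'$ and either sign,

$$\Pr\Big[s<\pm\frac{G_e-\mu}{\sigma t}<s'\Big]=\exp\big(-(s^2/2+o(1))t^2\big).$$

For the intervals $(\varepsilon,2\varepsilon)$ and $(1-2\varepsilon,1-\varepsilon)$, this probability is eventually at least $\exp(-(1-\varepsilon)t^2/2)$.

By (6), any set of values of $G_e$ having probability $p>0$ contains a $k$ with $|h(k)-\mathbb Eh(G_e)|^2\le CV/p$. Apply this to the two intervals below $\mu$ with $t=t^-$, and to the two above $\mu$ with $t=t^+$. We obtain ranks $k_1<k_2<g_e<k_3<k_4$, all within the range in (1), such that

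$$r:=(k_2-k_1)+(k_4-k_3)\ge(1-4\varepsilon)L,$$

$$|h(k_2)-h(k_1)|\le C\sigma^{(1-\varepsilon)/2}\sqrt V,\qquad |h(k_4)-h(k_3)|\le C\frac ba\,\sigma^{(1-\varepsilon)/2}\sqrt V.\tag{7}$$

By the definition of $h$,

$$h(k_2)-h(k_1)=\sum_{k_1\le k<k_2}(y_k-y'_k)+y_{k_2}-y_{k_1},$$

$$h(k_4)-h(k_3)=\sum_{k_3<k\le k_4}(y_k-y'_k)+y'_{k_4}-y'_{k_3}.$$

The four boundary terms are $O(\sqrt V)$ by (4), since $k_1,k_2\in R_I(g)$ and $k_3,k_4\in R_{I'}(g)$.

Next, $ay_k-by'_k=\delta$ for every $k$, so

$$b(y_k-y'_k)=\delta+dy_k,\qquad a(y_k-y'_k)=\delta+dy'_k.$$

Sum the first identity over $k_1\le k<k_2$ and the second over $k_3<k\le k_4$. With (7), this yields

$$\Big|r\delta+d\Big(\sum_{k_1\le k<k_2}y_k+\sum_{k_3<k\le k_4}y'_k\Big)\Big|\le Cb\,\sigma^{(1-\varepsilon)/2}\sqrt V.$$

Let $q_e$ be the sum of squares of the $r$ terms in parentheses. Since $r\ge\sigma$ for large $n$, Cauchy–Schwarz gives

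$$|\delta_e|\le d_e\sqrt{\frac{q_e}{(1-4\varepsilon)L_e}}+Cb_e\sigma_e^{-(1+\varepsilon)/2}\sqrt V.\tag{8}$$

*Step 4: summing over edges.* At the left extreme edge, with adjacent cell $I$, put $\delta_e=c_I-u_0$ and $q_e=y_{I,0}^2$. At the right extreme edge put $\delta_e=u_n-c_I$ and $q_e=y_{I,n}^2$. In both cases $|\delta_e|=d_1\sqrt{q_e}$.

The $\delta_e$ telescope to $u_n-u_0=1$. The $q_e$ use disjoint terms of (4), so $\sum_e q_e\le(1+2\varepsilon)V$. By (8) and Cauchy–Schwarz,

$$1\le\sqrt V\left(\sqrt{\frac{1+2\varepsilon}{1-4\varepsilon}\,\Pi}+C\sum_{j\ge2}\lambda_j\sigma_j^{-(1+\varepsilon)/2}\right).\tag{9}$$

The last sum is $o(\sqrt\Pi)$. Indeed, for each $j\ge2$ some $i\le j$ has $d_i\ge\lambda_j/K$. Since $\sigma_2\le\dots\le\sigma_K$, we have $L_i\le C\sigma_j\sqrt{\log n}$. Thus $\Pi\ge c\lambda_j^2/(\sigma_j\sqrt{\log n})$, and

$$\lambda_j^2\sigma_j^{-1-\varepsilon}/\Pi\le C\sigma_j^{-\varepsilon}\sqrt{\log n}\to0.$$

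Letting $\varepsilon\downarrow0$ in (3) and (9) proves the formula of Theorem 1. The estimator of Section 2.2 attains it when $\varepsilon$ decreases sufficiently slowly with $n$. ∎

## 3. THE WORST MIX OF QUALITY AND QUANTITY

We now maximize over all crowds of size $n$, including those excluded from Theorem 1. Define

$$\beta=\frac{4^K-4}{2(4^K-1)},\qquad \xi_j=\frac{1-4^{-j}}{1-4^{-K}},\qquad \omega_j=\frac{3\cdot4^{j-1}}{4^K-1}.$$

Put $\kappa_1=\alpha_1^2/2$ and, for $j\ge2$,

$$\kappa_j=\frac{\alpha_j^2}{4}\sqrt{1-\frac{\alpha_j^2}{\alpha_{j-1}^2}}\,\Big(\sqrt{\xi_{j-1}}+\sqrt{4\xi_j-3\xi_{j-1}}\Big).$$

**Theorem 2** *For fixed $K\ge2$ and fixed distinct widths, as $n\to\infty$,*

$$\max_{n_1+\dots+n_K=n}\mathsf{mse}(\vec n)\sim W_n:=\Big(\prod_{j=1}^K(\kappa_j\omega_j)^{\omega_j}\Big)\frac{(n\log n)^\beta}{n^2}.$$

*Every sequence of maximizing crowds satisfies*

$$n_1\sim\Big(\frac{\kappa_1\omega_1}{W_n}\Big)^{1/2},\qquad n_j\sim\Big(\frac{\kappa_j\omega_j}{W_n}\Big)^{1/2}(n_{j-1}\log n)^{1/4}\quad(j\ge2).\tag{10}$$

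*In particular, $n_j=n^{\xi_j+o(1)}$.*

The proof uses the identities

$$\xi_0=0,\qquad\xi_K=1,\qquad 2\xi_j-\tfrac12\xi_{j-1}=2-\beta.\tag{11}$$

First consider crowds with $n_j=n^{\xi_j+o(1)}$ for all $j$. Then $n_K\sim n$ and $\sigma_j^2\sim n_{j-1}(1-\alpha_j^2/\alpha_{j-1}^2)/4$. Also $(t_j^-)^2\sim\xi_{j-1}\log n$ and $(t_j^+)^2\sim(4\xi_j-3\xi_{j-1})\log n$. Theorem 1 becomes

$$\frac1{\mathsf{mse}(\vec n)}\sim\sum_jA_j,\qquad A_1=\frac{n_1^2}{\kappa_1},\quad A_j=\frac{n_j^2}{\kappa_j\sqrt{n_{j-1}\log n}}\quad(j\ge2).$$

The $\omega_j$ sum to one, and they satisfy $\omega_{j+1}=4\omega_j$, $2\omega_K=2-\beta$, and $(1-\omega_1)/2=\beta$. So $n_1,\dots,n_{K-1}$ cancel in the weighted arithmetic–geometric mean inequality:

$$\sum_jA_j\ge\prod_j\Big(\frac{A_j}{\omega_j}\Big)^{\omega_j}=\frac{(n_K/n)^{2-\beta}}{W_n}.\tag{12}$$

By continuity and the equality case of that inequality, $\sum_jA_j\sim1/W_n$ holds exactly when $A_j\sim\omega_j/W_n$ for all $j$. This is (10).

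Such crowds exist. Define real numbers $n_j$ recursively by equality in (10). The identity in (12) forces $n_K=n$, and (11) gives $n_j=n^{\xi_j+o(1)}$. Round $n_1,\dots,n_{K-1}$ and assign the remaining workers to level $K$. Hence the maximum MSE is at least $(1+o(1))W_n$.

It remains to show that maximizing crowds have these exponents. From any subsequence of maximizers, pass to a further subsequence on which the limits

$$s_j=\lim\frac{\log(1+n_1+\dots+n_j)}{\log n}$$

exist. Then $0=s_0\le s_1\le\dots\le s_K=1$. If $s_j>s_{j-1}$, then $n_j=n^{s_j+o(1)}$, and we claim that

$$\mathsf{mse}(\vec n)\le n^{-2s_j+s_{j-1}/2+o(1)}.\tag{13}$$

When $s_{j-1}>0$, this follows from Lemma 2, using $U_e/d_j$ at $e=-\alpha_j/2$. When $s_{j-1}=0$, put $m=n_1+\dots+n_{j-1}\le n^{o(1)}$. The order statistic $Y_{m+1}$ lies between $-\alpha_j/2$ and the $(m+1)$th smallest report of level $j$. Its variance is therefore $O((m+1)^2/n_j^2)$, which gives (13).

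Comparing (13) with $W_n$ shows that, for each $j$, either $s_j=s_{j-1}$ or $2s_j-s_{j-1}/2\le2-\beta$. By (11) and induction, $s_j\le\xi_j$ for all $j$, and a strict inequality at one index persists at every later index. Since $s_K=\xi_K$, we have $s_j=\xi_j$ throughout. Thus (12) applies to the maximizers, which completes the proof. ∎

For $K=2,3,4$, the exponent $2-\beta$ is $8/5$, $32/21$, and $128/85$. For the widths $(2,1)$ of [3], we have $\kappa_1=2$, $\kappa_2=\frac14\sqrt{3/5}\,(1+\sqrt2)$, and $(\omega_1,\omega_2)=(1/5,4/5)$. These give the constants in Section 1.

The peak also bears on whom to pay. Take $K=2$ and let the number $m$ of amateurs satisfy $m/m^*\to\infty$. Theorem 1 then gives $\mathsf{mse}\sim\alpha_1^2/(2m^2)$, which the amateurs achieve by themselves. With $m\approx n^{0.9}$, for example, almost every worker is an expert, yet dismissing all the experts leaves the BLUE-OS error asymptotically unchanged.

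## 4. UNKNOWN NUMBERS OF VARIABLE-QUALITY WORKERS

The ranks $k^\pm$ depend on the composition of the crowd. We next let the platform know only $n$ and the widths.

### 4.1. Linear Estimators

**Theorem 3** *For fixed $K\ge2$ and fixed distinct widths, there is $c>0$ such that, for all large $n$,*

$$\frac cn\le\inf_{w:\,\sum_k w_k=1}\ \max_{n_1+\dots+n_K=n}\mathbb E(T-\theta)^2\le\frac{\alpha_1^2}{12n}.$$

The sample mean gives the upper bound. For the lower bound it suffices to take $K=2$ and $\theta=0$, with $m$ amateurs. Let $V$ be the largest MSE over $0\le m\le n$. We may assume $V\le1/n$ and, by convexity, that the weights are symmetric.

Put $z_k=\frac12-u_k$, so $z_0=\frac12$ and $z_{n-k}=-z_k$. Lemma 1 with $m=0$ gives

$$\sum_kz_k^2\le Cn^2V.\tag{14}$$

We show that the other values of $m$ force the left side to be at least of order $n$.

Let $S_i=z_0+\dots+z_i$, with $S_{-1}=0$, and let $\bar z_i=S_i/(i+1)$. Each outer cell has length $\tau=(\alpha_1-\alpha_2)/2$. Given $i$ reports in the left cell and $j$ in the right, Lemma 1 shows that the conditional mean of $T$ is

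$$D(i,j)=\tau(\bar z_i-\bar z_j)+\alpha_2\frac{S_{j-1}-S_{i-1}}{n-i-j+1}.$$

This function does not depend on $m$. By (14), $|z_k|=O(n\sqrt V)$, so

$$S_{j-1}-S_{i-1}=(j+1)(\bar z_j-\bar z_i)+(j-i)\bar z_i+O(n\sqrt V).$$

Hence, for a small constant $\rho>0$ and $i<j\le\rho n$,

$$|\bar z_j-\bar z_i|\le C\Big(|D(i,j)|+\sqrt V+\frac{j-i}{n}|\bar z_i|\Big).\tag{15}$$

Here and below, $C$ does not depend on $\rho$.

Let $B_s=\{s^2,\dots,s^2+2s\}$ for $0\le s\le s_*=\lfloor\sqrt{\rho n}\rfloor-1$. An amateur falls in a given outer cell with probability $p=\tau/\alpha_1<1/2$. For $s<s_*$, consider the crowd with

$$m=\lceil s^2/p\rceil+6(s+1),$$

which is at most $n$ when $\rho<p/2$ and $n$ is large. Every $(i,j)\in B_s\times B_{s+1}$ satisfies $i+j\le m$, and both coordinates are $mp+O(\sqrt m)$. By Stirling's formula, its trinomial probability is at least $c/(s+1)^2$. Since $\mathbb ED^2\le V$ in this crowd, the average of $D^2$ over $B_s\times B_{s+1}$ is at most $CV$.

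Choosing each $i_s\in B_s$ independently and uniformly shows that some choice satisfies $\sum_{s<s_*}|D(i_s,i_{s+1})|\le Cs_*\sqrt V$. For that choice, let $\Delta=\max_s|\bar z_{i_s}-\frac12|$. Since $i_0=0$, summing (15) gives

$$\Delta\le C\sqrt{\rho nV}+C\rho\big(\tfrac12+\Delta\big).$$

As $nV\le1$, a sufficiently small fixed $\rho$ makes $\Delta\le1/4$. Then $\bar z_{i_{s_*}}\ge1/4$, so $\sum_kz_k^2\ge(i_{s_*}+1)/16\ge c\rho n$. Together with (14), this proves the theorem. ∎

### 4.2. A Nonlinear Benchmark

The losses of rate in Theorems 2 and 3 disappear without linearity, as [6, 7] would suggest. To obtain a bound uniform over compositions, we use a variant of Chernoff's modal interval estimator [13]. Let $\hat\theta$ be the smallest maximizer of

$$H(x)=\sum_{j=1}^K\#\{i:|X_i-x|\le\alpha_j/2\}.$$

**Theorem 4** *For every composition, $\mathbb E(\hat\theta-\theta)^2\le C/n^2$, where $C$ depends only on the widths.*

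Take $\theta=0$, so that $|\hat\theta|\le\alpha_1$. For an integer $0\le s\le n\alpha_1$ and $x\in[s/n,(s+1)/n]$,

$$H(x)\le H_s:=\sum_j\#\Big\{i:\frac sn-\frac{\alpha_j}2\le X_i\le\frac{s+1}n+\frac{\alpha_j}2\Big\}.$$

The difference $H_s-H(0)$ is a sum of $n$ independent terms. Each is bounded by $K$ in absolute value and is nonzero with probability $O((s+1)/n)$.

Shifting a centered window never increases the probability that it contains a given report. Shifting the window of that worker's own width by $s/n$ lowers the probability by at least $s/(n\alpha_1)$. Thus $H_s-H(0)$ has mean at most $-s/\alpha_1+O(1)$ and variance $O(s+1)$. Bernstein's inequality gives

$$\Pr[s\le n\hat\theta\le s+1]\le\Pr[H_s\ge H(0)]\le Ce^{-cs}.$$

The same argument applies to negative shifts, and summing over $s$ proves the bound. ∎

## 5. CONCLUSION

With uniform noise and two fixed quality levels, the worst-case MSE of an anonymous crowd depends on how reports are combined. It has order $n^{-1}$ for the best fixed rank weights, and order $n^{-8/5}(\log n)^{2/5}$ for weights tuned to the composition. A nonlinear rule achieves $O(n^{-2})$. The peak observed in [3] thus grows without bound relative to the error of a pure crowd, and it is produced by a vanishing fraction of amateurs.

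Our formulas are asymptotic, and we have not quantified how fast they are approached. Theorem 1 also leaves open the exact MSE when the noisiest class has only polylogarithmic size, although Theorem 2 shows that such crowds are not the worst for large $n$. A natural next question is how accurately the composition must be known for a linear estimator to keep the rate of Theorem 2.
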